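\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\df}{\doteq}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\QED}{\quad$\bullet$}

\begin{document}
\title{Equilibrium Selection by Learning Automata with Constant Step-Size and Logarithmic Perturbations in Strategic-Form Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies equilibrium selection by perturbed learning automata with a constant step-size. Under a small constant perturbation, these automata are known to spend most of their time at pure profiles, but every pure profile keeps a positive share of that time. We show that a different perturbation suffices to select efficient equilibria. The linear update is left unchanged, and an agent with strategy $x$ trembles with probability of order $c/|\log(1-\max_a x_a)|$. No parameter is sent to zero, and an agent stores nothing but its strategy. In every positive-utility game, with noisy measurements, we prove that play converges to a set of profiles defined by a recursion over coalitions. Convergence holds in probability at a polynomial rate, and almost surely in frequency. Under an explicit tuning, the automata find the global optimum of common-interest games, the Nash equilibrium of highest welfare in two-player games without best-reply cycles, and the greatest equilibrium of supermodular games with positive externalities. Coalitions act without communication, because the heavy-tailed switching times of different agents keep coinciding.
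\end{abstract}

\section{Introduction}\label{sec:Intro}

A distributed optimization problem is often posed as a game that is played repeatedly by agents who observe only their own actions and utilities. Learning automata \cite{Narendra89} are among the simplest rules for such agents. An automaton holds a mixed strategy, draws an action from it, and moves the strategy towards that action in proportion to the reward.

Three things can go wrong when each agent runs an automaton. Play may a) remain mixed, b) settle on a pure profile that is not a Nash equilibrium, or c) settle on an inefficient equilibrium. Chasparis \cite{Chasparis17} removed the first obstacle for automata with a constant step-size $\epsilon$ and a constant probability $\lambda$ of trembling. In every positive-utility game, the invariant measure concentrates on pure strategy states as $\lambda\to0$. That paper also proposed the perturbation as a design tool, which should steer play towards equilibria without a decreasing step-size. A constant perturbation cannot fully achieve this. The limiting chain of \cite{Chasparis17} is irreducible, so at a fixed $\epsilon$ every pure profile is stochastically stable.

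We show that a perturbation can overcome all three obstacles, provided that it fades \emph{logarithmically} as the strategy approaches a vertex of the simplex. The resulting rule is time-homogeneous and treats all actions alike. Its step-size need not be small.

Our main result is that, \emph{in every positive-utility game, play converges to an explicit set $\cP$ of pure profiles, obtained by letting every coalition of agents re-optimize recursively}. The recursion resembles the definition of coalition-proof Nash equilibrium \cite{Bernheim87}. Nothing in the rule refers to other agents, so this coalitional behavior is produced by the dynamics. In several standard classes of games, which need not have a potential, $\cP$ consists of the efficient equilibrium alone.

Section~\ref{sec:RL} describes the algorithm and earlier work. Section~\ref{sec:Conv} defines $\cP$ and states the main result (Theorem~\ref{Th:Selection}), its consequences and its limits. The proofs are in Section~\ref{sec:Tech}, and Section~\ref{sec:Concl} concludes.

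{\bf Notation:}
\begin{itemize}
\item $\Delta(m)$ is the probability simplex in $\mathbb{R}^m$, and $e_a$ is its $a$th vertex.
\item For a vector $y$ and an index set $J$, $y_J$ and $y_{-J}$ are the restrictions of $y$ to $J$ and to its complement, and $\norm{y}\df\max_i|y_i|$.
\item $\Ind\{\cdot\}$ is an indicator, $\Exp[X;E]\df\Exp[X\Ind\{E\}]$, and $s\wedge t\df\min\{s,t\}$.
\item $C$ is a positive constant that may change from line to line. It may depend on the game, the algorithm and the chosen exponents, but never on the state, the time or a scale parameter. We write $f\asymp g$ for $g/C\le f\le Cg$.
\end{itemize}

\section{Reinforcement Learning}\label{sec:RL}

\subsection{Terminology}

A game $G$ has agents $\cI=\{1,\dots,n\}$ and finite action sets $\cA_i$, with $m_i\df|\cA_i|\ge2$. Let $\cA\df\cA_1\times\dots\times\cA_n$. When the profile $\alpha\in\cA$ is played, agent $i$ receives a utility measurement $U_i$. Given the past and $\alpha$, the law of $(U_1,\dots,U_n)$ depends only on $\alpha$. The coordinates may be correlated. Throughout, we assume the following noisy form of the standing hypothesis of \cite{Chasparis17}, where $\epsilon>0$ is the step-size.

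\begin{property}[Positive-Utility Property]\label{P:Positive}
There is $\kappa>0$ such that $\kappa\le\epsilon U_i\le1-\kappa$ for every agent and every profile.
\end{property}

\subsection{Reinforcement-learning algorithm}

The algorithm is given in Table~\ref{Tb:Alg}. It is the algorithm of \cite{Chasparis17}, with the constant $\lambda$ replaced by
\begin{equation}\label{eq:lambda}
\lambda_i(x_i)\df\min\left\{1,\ \frac{m_i}{m_i-1}\cdot\frac{c}{-\log(1-\max_a x_{ia})}\right\}.
\end{equation}
Here $c>0$ is fixed. The factor $m_i/(m_i-1)$ compensates for trembles that repeat the current action. The initial strategies are arbitrary points other than vertices.

\begin{table}[t]
\fbox{\begin{minipage}{0.96\textwidth}
In each period, every agent $i$ does the following, using its own randomness.
\begin{enumerate}
\item (\emph{\textbf{action update}}) With probability $\lambda_i(x_i(t))$, draw $\alpha_i(t+1)$ uniformly from $\cA_i$. Otherwise, draw it from the strategy $x_i(t)\in\Delta(m_i)$.
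\item (\emph{\textbf{evaluation}}) Play $\alpha_i(t+1)$ and observe $U_i(t+1)$.
\item (\emph{\textbf{strategy update}}) Set
\[
x_i(t+1)=x_i(t)+\epsilon\,U_i(t+1)\,[e_{\alpha_i(t+1)}-x_i(t)].
\]
\end{enumerate}
\end{minipage}}
\caption{Learning automata with logarithmic perturbations.}\label{Tb:Alg}
\end{table}

The measurements enter our results only through the \emph{payoffs} $v_i$ and the \emph{weights} $w_i$, defined by
\begin{equation}\label{eq:vw}
v_i(\alpha)\df\Exp[-\log(1-\epsilon U_i)\mid\alpha],\qquad w_i(\alpha)\df1-\frac{c}{v_i(\alpha)}.
\end{equation}
Their smallest and largest values, over $i$ and $\alpha$, are denoted by $\underline v,\overline v$ and $\underline w,\overline w$. Best replies, equilibria and Pareto comparisons refer to the $v_i$. Without noise, $v_i$ and $w_i$ are increasing functions of the utility, so these notions have their usual meaning. We call $\sum_iw_i(\alpha)$ the \emph{welfare} of $\alpha$.

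The strongest conclusions hold when $n\ge2$ and
\begin{equation}\label{eq:band}
\frac1{n+1}\le\underline w\le\overline w<\frac1n .
\end{equation}
This is a matter of tuning and does not restrict the game. Suppose that the raw measurements $\tilde u_i$ lie in $[0,1]$ and have means $u_i(\alpha)$. Take any $c>0$, and feed the automaton with
\begin{equation}\label{eq:tuning}
\epsilon U_i=1-\exp\left(-c\left(1+\frac1n+\frac{\tilde u_i}{n^2}\right)\right).
\end{equation}
Then $v_i=c(1+1/n+u_i/n^2)$ is an increasing affine function of $u_i$, whatever the noise, and (\ref{eq:band}) holds.

\subsection{Related work}

\subsubsection*{Learning automata}

Unperturbed linear schemes with a small step-size are analyzed through an ODE, which in identical-interest games leads to local optima \cite{Narendra89,Sastry94}. With a constant step-size, even a single automaton may lock on an inferior action \cite{Lamberton04}. Global optimization was addressed in \cite{Thathachar95} by adding Langevin-type noise to parameterized automata. For one agent, the softmax gradient rule is known to converge to the best action with any constant step-size \cite{Mei24}.

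\subsubsection*{Perturbed learning automata}

The perturbation is due to Chasparis and Shamma \cite{ChasparisShamma12}. The idea of letting it depend on the agent's own strategy appears in \cite{Chasparis15}, with a decreasing step-size. The constant step-size theory of \cite{Chasparis17} was developed further in \cite{Chasparis19}. To obtain payoff-dominant equilibria in coordination games, \cite{Chasparis18} adds an aspiration level to each automaton, and \cite{Chasparis25} studies such automata under noise. The selection results in this line concern limits of invariant measures as parameters vanish.

\subsubsection*{Payoff-based learning}

Pradelski and Young \cite{Pradelski12} make the welfare-maximizing Nash equilibrium stochastically stable, and Marden, Young and Pao \cite{Marden14} do so for the welfare-maximizing profile. Their agents carry moods and benchmark payoffs, and the game must be interdependent. Exact convergence has been obtained by lowering the noise according to a schedule \cite{Menon13}, and random utilities are treated in \cite{Taupin25}. These rules cover games in which our set $\cP$ is not a singleton. On the other hand, Table~\ref{Tb:Alg} converges exactly with fixed parameters, and it never compares two payoffs. Coalitional deviations have been built into perturbed dynamics by assumption \cite{Newton12}. We know of no earlier result that derives them from independent reinforcement learning.

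\subsubsection*{Ageing and renewal processes}

Two ideas behind our analysis come from elsewhere. In trap models with holding times of infinite mean, the deepest traps take up most of the time \cite{Bouchaud92}. Switching probabilities inversely proportional to age produce such power laws in voter models \cite{Fernandez11}. Secondly, the intersection of independent heavy-tailed renewal sets is again a renewal set, with a computable exponent \cite{Bertoin99,Alexander16}. Our agents are neither independent nor renewal processes, so these works serve only as guidance.

\subsection{Objective}

We want to determine the long-run play of Table~\ref{Tb:Alg} for fixed $\epsilon$ and $c$. As in \cite{Chasparis17}, the general result should require no structure of the game beyond Property~\ref{P:Positive}. It should also be precise enough to identify a single equilibrium in the games of interest for distributed optimization.

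\section{Convergence Analysis}\label{sec:Conv}

\subsection{Terminology and notation}

After one period, $Z_t\df(\alpha(t),x(t))$ is a Markov chain on
\[
\cZ\df\{(\alpha,x):\ \kappa\le x_{i\alpha_i}<1\text{ for all }i\}.
\]
We therefore start it at a state $z\in\cZ$, and write $\Prob_z$, $\Exp_z$ and $Pf(z)\df\Exp_zf(Z_1)$. For $S\subseteq\cA$, let
\[
N_S(T)\df\big|\{0\le t<T:\ \alpha(t)\notin S\}\big|,\qquad W(S)\df\sum_{i\in\cI}\min_{\alpha\in S}w_i(\alpha).
\]

A \emph{coalition} is a nonempty set $J\subseteq\cI$. The \emph{subgame} $G[J,\alpha]$ is the game played by $J$ when the other agents are frozen at $\alpha_{-J}$. We define a nonempty set $\cP(G)\subseteq\cA$ by recursion on the number of agents.

\begin{definition}[Coalition Graph]\label{def:Graph}
For a coalition $J\ne\cI$, there is an edge $\alpha\to\beta$ \emph{via $J$} if $\beta_{-J}=\alpha_{-J}$ and $\beta_J\in\cP(G[J,\alpha])$. A nonempty set of profiles is \emph{closed} if no edge leaves it. A \emph{class} is a strongly connected component. A coalition $J$ \emph{breaks} a class $K$ if $J=\cI$, or if from every $\alpha\in K$ some edge via $J$ leaves $K$. The \emph{index} of $K$ is
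\[
\ind(K)\df\min_{J\text{ breaks }K}\ \sum_{i\in J}\max_{\alpha\in K}w_i(\alpha).
\]
\end{definition}

\begin{definition}[Selected Set]\label{def:Selected}
A closed set $S$ is \emph{dominant} if $\ind(K)<\min\{1,W(S)\}$ for every class $K$ outside $S$. The \emph{selected set} $\cP=\cP(G)$ is the smallest dominant set.
\end{definition}

Let us check that a smallest dominant set exists. The set $\cA$ is dominant. Every closed set $S$ contains a closed class $K$. Only $\cI$ breaks such a class, so $\ind(K)\ge W(S)$. Two disjoint dominant sets $S,S'$ would thus satisfy both $W(S)<W(S')$ and $W(S')<W(S)$. Hence any two dominant sets meet. Their intersection is dominant, since $W$ can only increase when a set shrinks.

For one agent there are no edges, and $\cP$ is the set of best actions. For two agents, the coalition graph is therefore the best-reply graph, whose closed classes are the sink equilibria of \cite{Goemans05}. Borrowing the term from \cite{Bernheim87}, we call $\alpha$ \emph{self-enforcing} if $\{\alpha\}$ is closed. Such a profile is a strict Nash equilibrium, and for two agents the converse holds.

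\subsection{Equilibrium selection}

\begin{theorem}[Equilibrium Selection]\label{Th:Selection}
Let $G$ be any game with the Positive-Utility Property, and let $c<\underline v$. There is $\delta>0$ such that, for every $z\in\cZ$, the following hold:
\begin{itemize}
\item[(a)] $\Prob_z[\alpha(t)\notin\cP]+\sum_i\Exp_z\norm{x_i(t)-e_{\alpha_i(t)}}=O(t^{-\delta})$ as $t\to\infty$;
\item[(b)] $N_\cP(T)=O(T^{1-\delta})$ as $T\to\infty$, $\Prob_z$-almost surely.
\end{itemize}
\end{theorem}

The next statement computes $\cP$. Put $\cR^0\df\cA$, and let $\cR^{k+1}\df\prod_i\cR_i^{k+1}$, where $\cR_i^{k+1}$ is the set of best replies of agent $i$ to profiles in $\cR^k$. Then $\cR\df\bigcap_k\cR^k$ is the set of \emph{point-rationalizable} profiles. It contains every pure Nash equilibrium, and it excludes all actions removed by iterated strict dominance.

\begin{corollary}[Efficient Equilibria]\label{Cor:Efficient}
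Let $n\ge2$ and assume (\ref{eq:band}).
\begin{itemize}
\item[(a)] If all the $v_i$ have the same set $\cA^*$ of maximizers, then $\cP\subseteq\cA^*$. For this, $0<\underline w\le\overline w<1/n$ suffices.
\item[(b)] Suppose that the coalition graph has no cycles other than loops, and that $\alpha^*$ is the unique self-enforcing profile of highest welfare. Then $\cP=\{\alpha^*\}$. In particular, in a two-player game without best-reply cycles, play converges to the pure Nash equilibrium of highest welfare, if it is unique.
\item[(c)] In every game, $\cP\subseteq\cR$. If every agent strictly prefers $\alpha^*\in\cR$ to every other profile of $\cR$, then $\cP=\{\alpha^*\}$.
\item[(d)] Suppose that the $\cA_i$ are totally ordered, and that each $v_i$ has increasing differences in $(\alpha_i,\alpha_{-i})$ and is strictly increasing in each $\alpha_j$, $j\ne i$. If the greatest Nash equilibrium $\alpha^*$ is strict, then $\cP=\{\alpha^*\}$.
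\end{itemize}
\end{corollary}

Conditions of the kind used in (c) and (d) were introduced in \cite{Moreno96,Milgrom96} to guarantee that an equilibrium is coalition-proof. The last result shows that $c$ can be neither too small nor too large.

\begin{theorem}[Limits of Selection]\label{Th:Limits}
For every $z\in\cZ$, the following hold:
\begin{itemize}
\item[(a)] If $c<\underline v$ and $S$ is a closed set with $W(S)>1$, then $N_S(T)=o(T)$ with positive probability.
\item[(b)] If $c>\overline v$, then almost surely every agent plays each of its actions with positive lower frequency.
\end{itemize}
\end{theorem}

All three statements are proved in Section~\ref{sec:Tech}.

\subsection{Discussion}

The following picture explains the result, although the proofs do not rely on it. While $\alpha$ is played, the logarithm in (\ref{eq:lambda}) grows at speed $v_i(\alpha)$. An agent that has kept its action for $t$ periods thus abandons it with probability about $(1-w_i)/t$. Its holding times have infinite mean, and its probability of switching at a late time $t$ is of order $t^{-w_i}$. All members of a coalition $J$ switch together with probability of order $t^{-\sum_Jw_i}$. If $\sum_Jw_i<1$, this happens again and again, and each time the coalition tries a new joint action. The wait until the next coincidence has a tail of order $t^{-(1-\sum_Jw_i)}$. Among the joint actions that survive the trials of smaller coalitions, the one with the heaviest tail eventually takes up almost all the time. This is the one with the largest total weight.

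As an example, take the Stag-Hunt game of \cite{Chasparis18} with $4$ added to each utility, and let $\epsilon=0.01$:
\[
\begin{array}{c|cc}
 & \ A\ & \ B\ \\\hline
A\ &\ 9,9\ &\ 5,7\ \\
B\ &\ 7,5\ &\ 8,8\
\end{array}
\]
Here $(B,B)$ is risk-dominant and $\underline v\approx0.0513$. Put $c_0\df-\frac12\log0.92\approx0.0417$. For $c_0<c<\underline v$ we have $\cP=\{(A,A)\}$, so the frequency of $(A,A)$ tends to one almost surely. For $c<c_0$, Theorem~\ref{Th:Limits}(a) shows that the frequency of $(B,B)$ tends to one with positive probability. The constant $1$ in Definition~\ref{def:Selected} is therefore sharp.

The result has limitations. The exponent $\delta$ given by the proof is small and depends on the payoff gaps. The tuning (\ref{eq:tuning}) uses the number of agents and the range of the measurements. When $\cP$ has several elements, we do not determine how the time is divided among them. Finally, the actions themselves do not converge, since every agent switches infinitely often.

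\section{Technical Derivation}\label{sec:Tech}

We assume $c<\underline v$, that is, $\underline w>0$, except in Proposition~\ref{Pr:Depth}, in (\ref{eq:run}) and in the proof of Theorem~\ref{Th:Limits}(b). In Sections~\ref{sec:Single}--\ref{sec:Outside}, the constants in $O(\cdot)$ are of the same kind as $C$.

\subsection{Switching of a single agent}\label{sec:Single}

Define the \emph{depth} $y_i\ge1$ of agent $i$ in the state $z=(\alpha,x)$, and the quantity $\xi$, by
\[
y_i\df1-\log(1-x_{i\alpha_i}),\qquad\xi\df\sum_{i\in\cI}\frac1{y_i}.
\]
Their values at $Z_t$ are written $y_i(t)$ and $\xi(t)$. Agent $i$ \emph{switches} at time $t$ if $\alpha_i(t)\ne\alpha_i(t-1)$. For one step from $z$, let $y'$ be the new depths, let $\chi_i$ indicate a switch of agent $i$, and let $\varphi_i\df\Exp_z\chi_i$. Put $V_i\df-\log(1-\epsilon U_i)$ and $\bar y\df1+2\log(1/\kappa)$.

\begin{proposition}[Depth Process]\label{Pr:Depth}
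The following hold:
\begin{itemize}
\item[(a)] If $\chi_i=0$, then $y_i'=y_i+V_i$, where $\kappa\le V_i\le\bar y$. If $\chi_i=1$, then $y_i'\le\bar y$.
\item[(b)] The $\chi_i$ are independent, $|\varphi_i-c/y_i|\le C/y_i^2$, and $1/(Cy_i)\le\varphi_i\le1-1/C$.
\item[(c)] If $y_i\le R$, then the probability of each action of agent $i$ is at least a positive constant depending on $R$.
\end{itemize}
\end{proposition}
\begin{proof}
Playing an action $a$ multiplies $1-x_{ia}$ by $1-\epsilon U_i$. If $a\ne\alpha_i$, then $1-x_{ia}\ge\kappa$ before the update, and so $1-x_{ia}\ge\kappa^2$ after it. This gives (a). If $y_i\le R$, then $\max_ax_{ia}\le1-\min\{\kappa,e^{1-R}\}$. So $\lambda_i$ is bounded below, which gives (c). For large $y_i$, (\ref{eq:lambda}) gives
\[
\varphi_i=(1-\lambda_i)e^{1-y_i}+\frac{c}{y_i-1}.
\]
Also, $1-\varphi_i\ge\min\{\kappa,1/m_i\}$ in every state. Together with (c), this gives (b). \QED
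\end{proof}

We will often use two consequences of (a): for $s<t$,
\begin{equation}\label{eq:growth}
y_i(t)\le y_i(s)+\bar y(t-s),\qquad y_i(t)\le\bar y(t-s)\ \text{ if $i$ switches in }(s,t].
\end{equation}
Moreover, for fixed $\gamma>0$, (a), (b) and Taylor's formula give
\begin{equation}\label{eq:run}
\Exp_z[(y_i')^\gamma;\chi_i=0]=y_i^\gamma+(\gamma\tilde v-c)\,y_i^{\gamma-1}+O(y_i^{\gamma-2}),
\end{equation}
where $\tilde v\df\Exp_z[V_i\mid\chi_i=0]\in[\underline v,\overline v]$.

\begin{proposition}[Few Switches]\label{Pr:Few}
If $0<\delta<\underline w$, then $\Exp_z\sum_{t<T}\xi(t)\le CT^{1-\delta}$ for all $z\in\cZ$ and $T\ge1$.
\end{proposition}
\begin{proof}
Let $\gamma=1-\delta$, so that $\gamma\underline v>c$. Let $\sigma$ be the first switching time of agent $i$. By (\ref{eq:run}), there is $R$ such that $y_i(t)^\gamma\Ind\{\sigma>t\}$ is a submartingale when $y_i\ge R$. In that case,
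\[
\Prob_z[\sigma>T]\ge\left(\frac{y_i}{y_i+\bar yT}\right)^\gamma\ge T^{-\gamma}/C.
\]
From any state, agent $i$ reaches depth $R$ without switching with probability at least $1/C$. So $\Prob_z[\sigma>T]\ge T^{-\gamma}/C$ for all $z$. By the strong Markov property, the number of its switches up to time $T$ is dominated by a geometric variable of mean $CT^\gamma$. The expected number of these switches is $\Exp_z\sum_{t<T}\varphi_i(Z_t)$, and $1/y_i\le C\varphi_i$. \QED
\end{proof}

\subsection{Lyapunov functions of a coalition}

Fix a coalition $J$ and numbers $\hat v_i>c$, $i\in J$. Put $\hat W\df\sum_{i\in J}(1-c/\hat v_i)$. For $\tau\ge1$ and $0<p<1$, define the following functions of the state:
\begin{equation}\label{eq:Fh}
F_\tau\df\prod_{i\in J}\frac{\hat v_i\tau}{\hat v_i\tau+y_i},\qquad h\df\int_1^\infty\tau^{p-1}(1-F_\tau)\,d\tau .
\end{equation}

\begin{proposition}[Drift]\label{Pr:Drift}
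Let $r=\norm{y_J}$. Then $h\asymp r^p$, and the following hold:
\begin{itemize}
\item[(a)] Uniformly in $\tau\ge1$,
\[
PF_\tau-F_\tau=\partial_\tau F_\tau+F_\tau\left[-\frac{\hat W}{\tau}+\sum_{i\in J}\frac{\hat v_i-v_i(\alpha)}{\hat v_i\tau+y_i}+O\Big(\frac\xi\tau+\frac1{\tau^2}\Big)\right].
\]
\item[(b)] If $\hat v_i=\max_Sv_i$ for a set $S\subseteq\cA$, and $p<1-\hat W$, then for all large $r$,
\[
Ph-h\le-r^{p-1}/C+Cr^{p-1}\big(\xi+\Ind\{\alpha\notin S\}\big).
\]
\item[(c)] If $\hat v_i=\min_Sv_i$ and $p>1-\hat W$, then for all large $r$,
\[
Ph-h\ge r^{p-1}/C-Cr^{p-1}\big(\xi+\Ind\{\alpha\notin S\}\big).
\]
\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $d_i=\hat v_i\tau+y_i$. One step multiplies $F_\tau$ by $\prod_{i\in J}(1+X_i)$, where $X_i=(y_i-y_i')/(\hat v_i\tau+y_i')$. By Proposition~\ref{Pr:Depth}(a),
\[
X_i=-\frac{V_i}{d_i}+O\Big(\frac1{\tau^2}\Big)\ \text{ if }\chi_i=0,\qquad
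X_i=\frac{y_i}{\hat v_i\tau}+O\Big(\frac1\tau+\frac{y_i}{\tau^2}\Big)\ \text{ if }\chi_i=1.
\]
In particular, $|X_i|\le C(1+y_i\chi_i)/\tau$. These bounds are independent and have means at most $C/\tau$. So every product of two or more distinct $X_i$ has mean $O(\tau^{-2})$.

With probability $1-O(\xi)$ no agent switches, and then $V_i$ has mean $v_i(\alpha)$. Hence $\Exp_z[V_i;\chi_i=0]=v_i(\alpha)+O(\xi)$. Since $\varphi_iy_i=c+O(1/y_i)$, we obtain
\[
\Exp_zX_i=\frac{c}{\hat v_i\tau}-\frac{v_i(\alpha)}{d_i}+O\Big(\frac\xi\tau+\frac1{\tau^2}\Big).
\]
Now (a) follows from $\partial_\tau F_\tau=F_\tau\sum_{i\in J}(1/\tau-\hat v_i/d_i)$.

(b), (c) Directly from (\ref{eq:Fh}),
\begin{equation}\label{eq:Fbounds}
1-F_\tau\asymp1\wedge\frac r\tau,\qquad F_\tau\le C\Big(1\wedge\frac\tau r\Big),\qquad F_\tau\ge\frac1C\ \text{ for }\tau\ge r.
\end{equation}
It follows that $h\asymp r^p$ and that $k\df\int_1^\infty\tau^{p-2}F_\tau\,d\tau\asymp r^{p-1}$. It also follows that $F_1$ and $\int_1^\infty\tau^{p-3}F_\tau\,d\tau$ are $O(1/r)$. Multiply (a) by $-\tau^{p-1}$ and integrate. Integration by parts gives $-\int_1^\infty\tau^{p-1}\partial_\tau F_\tau\,d\tau=F_1+(p-1)k$. Therefore
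\[
Ph-h=(p-1+\hat W)\,k+\sum_{i\in J}(v_i(\alpha)-\hat v_i)\,k_i+O(\xi k+1/r),
\]
where $k_i\df\int_1^\infty\tau^{p-1}F_\tau d_i^{-1}\,d\tau\in[0,Ck]$. For $\alpha\in S$, the sum is nonpositive in case (b) and nonnegative in case (c). For large $r$, the term $O(1/r)$ is absorbed by the first term. \QED
\end{proof}

Thus the drift changes sign at $p=1-\hat W$. This is how the sum of the agents' weights enters the analysis. Part (a) also shows that an agent is unlikely to be shallow at a given late time.

\begin{proposition}[Depth at a Fixed Time]\label{Pr:Fixed}
If $0<\delta<\underline w$, then for all $z$, $i$ and $\ell,T\ge1$,
\[
\Prob_z[y_i(T)\le\ell]\le C(\ell/T)^\delta+CT^{1-\delta}/\ell .
\]
\end{proposition}
\begin{proof}
Take $J=\{i\}$ and $\hat v_i=\underline v$. Since $F_\tau\le1$, $|\partial_\tau F_\tau|\le1/\tau$ and $|\partial^2_\tau F_\tau|\le2/\tau^2$, Proposition~\ref{Pr:Drift}(a) gives
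\[
PF_\tau\le(1-\underline w/\tau)F_{\tau+1}+C(\xi/\tau+\tau^{-2}).
\]
Multiply by $\tau^{-\delta}$, and note that $\tau^{-\delta}(1-\underline w/\tau)\le(\tau+1)^{-\delta}$. Apply the result at each time $t<T$ with $\tau=\ell+T-t-1$. Summing and using Proposition~\ref{Pr:Few}, we get
\[
\ell^{-\delta}\,\Exp_zF_\ell(Z_T)\le T^{-\delta}+C\ell^{-1-\delta}T^{1-\delta}.
\]
Finally, $F_\ell\ge1/C$ when $y_i\le\ell$. \QED
\end{proof}

\subsection{Stability of closed sets}\label{sec:Closed}

We measure the distance from a state $z$ to a nonempty set $S\subseteq\cA$ by the depths of the agents that would have to change their actions:
\[
b(z,S)\df\min_{\beta\in S}\ \max\big(\{1\}\cup\{y_i:\alpha_i\ne\beta_i\}\big).
\]
We will prove the following claim by induction on $n$: \emph{there are $C,\delta>0$ such that, for every closed set $S\supseteq\cP$, every $z\in\cZ$ and every $T\ge1$,}
\begin{equation}\label{eq:H}
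\Exp_zN_S(T)\le CT\big(b(z,S)/T\big)^\delta .
\end{equation}
Since $N_S(T)\le T$, the claim remains true when $\delta$ is decreased. From now on, we assume it for all subgames of $G$ with fewer agents, with a common exponent $\delta\in(0,\underline w)$. For $n=1$ nothing is assumed, and $\delta\in(0,\underline w)$ is arbitrary. Define
\[
\rho_L\df\inf\{t\ge0:\norm{y(t)}<L\},\qquad\theta_S\df\inf\{t\ge0:\alpha(t)\in S\}.
\]

\begin{proposition}[Holding]\label{Pr:Hold}
For every closed set $S$, every $z\in\cZ$ and all $1\le L\le T$,
\[
\Exp_zN_S(T\wedge\rho_L)\le CT\,(T/L)^2\big(b(z,S)/T\big)^\delta .
\]
\end{proposition}
\begin{proof}
Write $b=b(z,S)$ and $\sigma=T\wedge\rho_L$. If $L\le\max\{b,\bar y\}$, the right-hand side is at least $T$ for a suitable $C$. So assume $L>\max\{b,\bar y\}$.

Let $t_0=0$. If $t_k<\sigma$, choose an agent $j_k$ of largest depth at time $t_k$, and let $t_{k+1}$ be its next switching time. During $[t_k,t_{k+1})$ this agent has depth at least $L$, so it switches with conditional probability at most $C/L$ in each period. Hence the expected number of $k$ with $t_k<\sigma$ is at most $CT/L$.

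Call $t_k$ \emph{clean} if $k=0$ or $\alpha(t_k-1)\in S$. At a clean time, $b(Z_{t_k},S)\le\max\{b,\bar y\}<L$. Let $t_k<\sigma$ be clean, let $\beta\in S$ attain this distance, and put $j=j_k$. Since $y_j(t_k)\ge L$, we have $\alpha_j(t_k)=\beta_j$.

If $n=1$, play thus stays in $S$ during $[t_k,t_{k+1})$. If $n\ge2$, consider the subgame $G'=G[\cI\setminus\{j\},\beta]$ and the section $S'=\{\gamma_{-j}:(\beta_j,\gamma_{-j})\in S\}$. Every edge of $G'$ is an edge of $G$, so $S'$ is closed in $G'$. The edges from $\beta$ via $\cI\setminus\{j\}$ show that $S'\supseteq\cP(G')$. Using the same random draws, we can couple the agents other than $j$ with the process of $G'$ so that the two agree during $[t_k,t_{k+1})$. By (\ref{eq:H}) for $G'$, the conditional expected time outside $S$ during $[t_k,t_{k+1}\wedge T)$ is at most $CT^{1-\delta}b^\delta$.

Let $\sigma'$ be the first $t_k$ that is not clean, or $\infty$ if there is none. Summing over $k$,
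\[
\Exp_zN_S(\sigma\wedge\sigma')\le C(T/L)\,T^{1-\delta}b^\delta .
\]
The event $\sigma'<\sigma$ requires the chosen agent to switch just after a period counted by $N_S(\sigma\wedge\sigma')$. So $\Prob_z[\sigma'<\sigma]\le(C/L)\,\Exp_zN_S(\sigma\wedge\sigma')$. The result follows from $N_S(\sigma)\le N_S(\sigma\wedge\sigma')+T\,\Ind\{\sigma'<\sigma\}$. \QED
\end{proof}

In other words, play respects the coalition graph as long as some agent is deep. We will use this on the following scales. Put $\eta\df\delta^2/12$, and associate with a large number $r$ the quantities
\begin{equation}\label{eq:scales}
\ell\df r^{1-\delta/2},\qquad L\df r^{1-\eta},\qquad M\df\lceil r^{1+\eta}\rceil .
\end{equation}
Since $6\eta\le\delta/2$, Propositions~\ref{Pr:Few} and~\ref{Pr:Hold} give, for a closed set $S$ and a state $z$ with $\alpha\in S$,
\begin{equation}\label{eq:error}
\Exp_zN_S(M\wedge\rho_L)+\Exp_z\sum_{t<M}\xi(t)\le Cr^{1-\delta+5\eta}\le C\ell\,r^{-\eta}.
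\end{equation}

\subsection{Hitting time of the selected set}

If $\cP=\cA$, then (\ref{eq:H}) is trivial. Otherwise, Definition~\ref{def:Selected} allows us to fix exponents $0<p<q<q'<1$ such that
\begin{equation}\label{eq:exponents}
1-W(\cP)<p,\qquad q'<1-\ind(K)\ \text{ for every class $K$ outside }\cP .
\end{equation}

\begin{proposition}[Hitting Time]\label{Pr:Hit}
For every $z\in\cZ$, $\Exp_z\theta_\cP^{\,q}\le C\norm y^q$.
\end{proposition}
\begin{proof}
Let $r$ be large, and let $\ell,L,M$ be as in (\ref{eq:scales}).

\emph{Step 1: leaving one class.} Let $K$ be a class outside $\cP$, and let $S$ be the set of profiles reachable from $K$, including $K$. Then $S$ is closed, and $S'\df S\setminus K$ is closed or empty. Put $D\df\theta_{S'}\wedge\rho_L\wedge M$. We claim that
\begin{equation}\label{eq:phase}
\Exp_zD^{q'}\le C(\norm y+r)^{q'}\quad\text{whenever }\alpha\in K.
\end{equation}
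Let $J$ attain the minimum in $\ind(K)$. Let $D'$ be the first time $t$ at which $t=D$, or $N_S(t+1)>\ell$, or $\norm{y_J(t)}<\ell$. Before $D'$, play is outside $K$ in at most $\ell$ periods. Apply Proposition~\ref{Pr:Drift}(b) to the coalition $J$, the set $K$ and the exponent $q'$, and sum up to $D'$. With (\ref{eq:error}), this gives
\[
\Exp_z\sum_{t<D'}\norm{y_J(t)}^{q'-1}\le C\norm y^{q'}+C\ell^{q'-1}\cdot\ell .
\]
By (\ref{eq:growth}), the sum on the left is at least $D'(\norm y+\bar yD')^{q'-1}$. This is at least $(D')^{q'}/C$ when $D'\ge\norm y$. Hence (\ref{eq:phase}) holds with $D'$ in place of $D$.

Next we show that $D\le D'+\lceil L\rceil$ outside an event of probability $Cr^{-\eta}$. This proves (\ref{eq:phase}), because $D\le M$ and $M^{q'}r^{-\eta}\le Cr^{q'}$. Suppose that $D'<D$. If $N_S(D'+1)>\ell$, then $N_S(M\wedge\rho_L)>\ell$, which has probability at most $Cr^{-\eta}$ by (\ref{eq:error}).

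Otherwise, $N_S(D'+1)\le\ell$ and $\norm{y_J(D')}<\ell$. Since $D'<\rho_L$ and $\ell<L$, we must have $J\ne\cI$. Let $s\le D'$ be the last time with $\alpha(s)\in K$. Then $D'-s\le\ell$. Since $J$ breaks $K$, some $\beta\in S'$ agrees with $\alpha(s)$ outside $J$. An agent with $\alpha_i(D')\ne\beta_i$ either belongs to $J$ or has switched in $(s,D']$. By (\ref{eq:growth}),
\[
b(Z_{D'},S')\le\bar y\ell .
\]
Apply Proposition~\ref{Pr:Hold} at the stopping time $D'$, to the set $S'$ and with $T=\lceil L\rceil$. By Markov's inequality, the conditional probability of $D-D'\ge\lceil L\rceil$ is at most $C(\ell/L)^\delta\le Cr^{-\eta}$.

\emph{Step 2: contraction of the depth.} Let $\norm y=r$ and $\sigma\df\theta_\cP\wedge\rho_L\wedge M$. If $\alpha\notin\cP$, run the phase of Step~1 for the class of $\alpha$. Whenever a phase ends at a profile of its set $S'$ that is outside $\cP$, start a new phase there, with the same $r$. No class is used twice, so there are at most $|\cA|$ phases. Their total length is at least $\sigma$. By (\ref{eq:phase}) and (\ref{eq:growth}), the length of a phase that starts at time $s$ has conditional $q'$th moment at most $C(r+s)^{q'}$. Therefore
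\[
\Exp_z\sigma^{q'}\le Cr^{q'},\qquad\text{and hence}\qquad\Exp_z\sigma^q\le Cr^q .
\]
If $\sigma<\theta_\cP$, then $\norm{y(\sigma)}<L$ or $\sigma=M$. So there is $R$ such that, for $r\ge R$,
\[
\Exp_z\big[\norm{y(\sigma)}^q;\sigma<\theta_\cP\big]\le L^q+CM^q(r/M)^{q'}\le r^q/2 .
\]

\emph{Step 3: iteration.} Repeat Step~2, each time with $r$ equal to the current value of $\norm{y(t)}$, until a repetition ends in $\cP$ or with $\norm{y(t)}<R$. Since $t\mapsto t^q$ is subadditive,
\[
\Exp_z(\theta_\cP\wedge\rho_R)^q\le C\norm y^q\sum_{k\ge0}2^{-k}.
\]
From a state with $\norm y<R$, the next profile lies in $\cP$ with probability at least $1/C$, by Proposition~\ref{Pr:Depth}(c). If it does not, the depths are below $R+\bar y$, and the time needed to reach $\cP$ or to return to $\{\norm y<R\}$ has $q$th moment at most $C$. The number of such attempts has a geometric tail, and subadditivity completes the proof. \QED
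\end{proof}

\subsection{Time spent outside the selected set}\label{sec:Outside}

Proposition~\ref{Pr:Hit} does not give a finite mean for an excursion away from $\cP$. We must therefore show that such excursions are rare. This is where the gap between $p$ and $q$ is used. Put $\delta_1\df\min\{\eta q,\,q-p\}$.

\begin{proposition}[Occupation Time]\label{Pr:Occupation}
If $\norm y\le T$, then $\Exp_zN_\cP(T)\le CT(\norm y/T)^{\delta_1}$.
\end{proposition}
\begin{proof}
By Proposition~\ref{Pr:Hit}, for every state,
\begin{equation}\label{eq:wait}
\Exp_z[\theta_\cP\wedge T]\le CT^{1-q}\norm y^q .
\end{equation}
Let $h$ be given by (\ref{eq:Fh}) with $J=\cI$, $\hat v_i=\min_\cP v_i$ and the exponent $p$.

\emph{Step 1: one round.} Consider a state $z$ with $\alpha\in\cP$ and with $r=\norm y$ large. With the scales (\ref{eq:scales}), let
\[
\sigma\df\rho_L\wedge2\lceil r\rceil\wedge\inf\{t\ge r:\alpha(t)\in\cP\}.
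\]
Then $\sigma\le M\wedge\rho_L$, so (\ref{eq:error}) gives $\Exp_zN_\cP(\sigma)\le C\ell$. If $\sigma=2\lceil r\rceil$, then $N_\cP(\sigma)\ge r$, so this event has probability at most $Cr^{-\delta/2}$. If $\alpha(\sigma)\notin\cP$, then either this event occurs or $\norm{y(\sigma)}<L$. Since $\norm{y(\sigma)}\le Cr$, we obtain
\begin{equation}\label{eq:fail}
\Exp_z\big[\norm{y(\sigma)}^a;\alpha(\sigma)\notin\cP\big]\le Cr^{a(1-\eta)},\qquad a\in\{p,q\}.
\end{equation}
Until its first switch, the agent that is deepest at time $0$ switches with probability at most $C/r$ per period. So $\Exp_z\sigma\ge r/C$. By Proposition~\ref{Pr:Drift}(c) and (\ref{eq:error}),
\[
\Exp_zh(Z_\sigma)-h(z)\ge r^p/C-CL^{p-1}\ell .
\]
The last term is $o(r^p)$. With (\ref{eq:fail}), this gives $\Exp_z[h(Z_\sigma);\alpha(\sigma)\in\cP]\ge h(z)+r^p/C$ for large $r$.

Choose $h_0$ so large that all of this holds when $h(z)\ge h_0$, and define
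\[
H\df\max\{h-h_0,0\}\,\Ind\{\alpha\in\cP\}.
\]
If $\alpha\in\cP$ and $h(z)<h_0$, then $r$ is bounded. In that case, let $\sigma$ be a fixed integer, so large that $h(Z_\sigma)\ge h_0+1$ if no agent switches up to time $\sigma$. This event has probability at least $1/C$. In both cases we have
\begin{equation}\label{eq:gain}
\Exp_zH(Z_\sigma)\ge H(z)+r^p/C .
\end{equation}

Define the \emph{cost} of the round as $N_\cP(\sigma)$ plus the time, capped at $T$, from $\sigma$ until play is in $\cP$. Suppose that $r\le CT$. By (\ref{eq:wait}) and (\ref{eq:fail}), the expected cost is at most
\begin{equation}\label{eq:cost}
Cr^{1-\delta/2}+CT^{1-q}r^{q(1-\eta)}\le CT^{1-q}r^{q-\delta_1}\le CT^{1-\delta_1-p}\,r^p .
\end{equation}
For bounded $r$, the same bound follows from (\ref{eq:wait}) alone.

\emph{Step 2: counting the rounds.} Now let $\norm y\le T$. Start the first round at $t_0=\theta_\cP$. If round $k$ starts at $t_k$ and ends at $s_k$, let $t_{k+1}$ be the first time $t\ge s_k$ with $\alpha(t)\in\cP$. Then $H(Z_{t_{k+1}})\ge H(Z_{s_k})$, since either the two times coincide or the right-hand side is zero. All depths in rounds with $t_k<T$ are at most $CT$. Consequently,
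\[
\sum_{k:\,t_k<T}\big(H(Z_{s_k})-H(Z_{t_k})\big)\le CT^p .
\]
By (\ref{eq:gain}), $\Exp_z\sum_{k:\,t_k<T}\norm{y(t_k)}^p\le CT^p$. By (\ref{eq:cost}), the expected total cost of these rounds is at most $CT^{1-\delta_1}$. Finally, $N_\cP(T)$ is at most this total cost plus $\theta_\cP\wedge T$, and (\ref{eq:wait}) bounds the latter. \QED
\end{proof}

\subsection{Proof of Theorem~\ref{Th:Selection}}

We first close the induction. Let $S\supseteq\cP$ be closed and let $b=b(z,S)$. We may assume $b<T$. Put $L=T(b/T)^{\delta/3}\in[1,T]$. Apply Proposition~\ref{Pr:Hold} before $\rho_L$ and Proposition~\ref{Pr:Occupation} from $\rho_L$ on. This gives
\[
\Exp_zN_S(T)\le CT(b/T)^{\delta/3}+CT(L/T)^{\delta_1}\le CT(b/T)^{\delta\delta_1/3}.
\]
So (\ref{eq:H}) holds for $G$, and by induction for every game. In particular, for some $\delta\in(0,\underline w)$ and every fixed $z$, we have $\Exp_zN_\cP(T)=O(T^{1-\delta})$.

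By Markov's inequality and the Borel--Cantelli lemma, almost surely $N_\cP(2^k)\le2^{k(1-\delta/2)}$ for all large $k$. Since $N_\cP$ is nondecreasing, this proves (b).

For (a), let $\ell=T^{1-\delta/2}$. By Proposition~\ref{Pr:Fixed}, all depths at time $T$ exceed $\ell$ with probability $1-O(T^{-\delta^2/2})$. On this event, $\norm{x_i(T)-e_{\alpha_i(T)}}\le e^{1-\ell}$ for all $i$. By (\ref{eq:growth}), no agent has switched in the last $\lfloor\ell/\bar y\rfloor$ periods. If moreover $\alpha(T)\notin\cP$, then $N_\cP(T)\ge\lfloor\ell/\bar y\rfloor$, which has probability $O(T^{-\delta/2})$. Thus both statements hold with the exponent $\delta^2/2$. \QED

\subsection{Proof of Corollary~\ref{Cor:Efficient}}

Condition (\ref{eq:band}) implies $n\overline w<1$ and $(n-1)\overline w<n\underline w$. We use only these two inequalities, and only the first one in (a). Both pass to subgames. Statements (a) and (c) are true for one agent, and we prove them by induction on $n$.

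(a) For $\alpha\in\cA^*$, the payoffs of $G[J,\alpha]$ have a common set of maximizers, namely the section of $\cA^*$. By induction, $\cA^*$ is closed. Every class $K$ outside it satisfies $\ind(K)\le\sum_i\max_Kw_i<W(\cA^*)<1$. So $\cA^*$ is dominant.

(b) All classes are singletons. The index of a self-enforcing profile is its welfare. Any other profile is broken by a coalition $J\ne\cI$, so its index is at most $(n-1)\overline w<n\underline w\le W(\{\alpha^*\})$. Since $W(\{\alpha^*\})<1$, the set $\{\alpha^*\}$ is dominant.

(c) Let $\alpha\in\cR^k$. The sets $\cR^l$ decrease, so $\alpha_{-J}\in\cR^l_{-J}$ for all $l\le k$. Induction on $l$ then gives $\cR^{l+1}(G[J,\alpha])\subseteq\cR^{l+1}_J$ for $l\le k$. With the induction hypothesis on $n$, we obtain
\begin{equation}\label{eq:rational}
\cP(G[J,\alpha])\subseteq\cR(G[J,\alpha])\subseteq\cR_J^{k+1},\qquad J\ne\cI .
\end{equation}
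Thus every $\cR^k$ is closed, and so is $\cR$. A class $K$ outside $\cR$ lies in some $\cR^k\setminus\cR^{k+1}$. Pick $\alpha\in K$ and $i$ with $\alpha_i\notin\cR_i^{k+1}$. By (\ref{eq:rational}), no edge within $\cR^k$ changes the action of agent $i$ to $\alpha_i$. Hence agent $i$ plays $\alpha_i$ throughout $K$, and $\{i\}$ breaks $K$. It follows that
\begin{equation}\label{eq:smallindex}
\ind(K)\le\overline w<n\underline w\quad\text{for every class $K$ outside }\cR .
\end{equation}
So $\cR$ is dominant, and $\cP\subseteq\cR$.

Now let $\alpha^*$ be as in the statement. Best replies to $\alpha^*$ lie in $\cR$, so $\alpha^*$ is a Nash equilibrium. Hence $\alpha_J^*$ belongs to $\cR(G[J,\alpha^*])$, which is contained in $\cR_J$ by (\ref{eq:rational}). By induction, $\cP(G[J,\alpha^*])=\{\alpha^*_J\}$ for $J\ne\cI$, so $\{\alpha^*\}$ is closed. Every other class in $\cR$ has index below $W(\{\alpha^*\})<1$, by the hypothesis on $\alpha^*$. Together with (\ref{eq:smallindex}), this shows that $\{\alpha^*\}$ is dominant.

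(d) We use the standard argument of \cite{Milgrom90}. The greatest-best-reply map is monotone, and its iterates from the largest profile decrease to $\alpha^*$. The $k$th iterate bounds $\cR^k$ from above. So every $\alpha\in\cR$ satisfies $\alpha\le\alpha^*$, and
\[
v_i(\alpha)\le v_i(\alpha_i,\alpha^*_{-i})\le v_i(\alpha^*).
\]
The first inequality is strict if $\alpha_{-i}\ne\alpha^*_{-i}$, and the second is strict if $\alpha_i\ne\alpha_i^*$. Hence (c) applies. \QED

\subsection{Proof of Theorem~\ref{Th:Limits}}

(a) Since $W(S)>1$, we have $n\ge2$. Let $\delta$ and $\eta$ be as in Section~\ref{sec:Closed}, and put $a=\min\{\eta,W(S)-1\}$. Define $F_\tau$ with $J=\cI$ and $\hat v_i=\min_Sv_i$, and let
\[
g\df\int_1^\infty\tau^{-a-1}F_\tau\,d\tau .
\]
By (\ref{eq:Fbounds}), $g\asymp\norm y^{-a}$. Multiply Proposition~\ref{Pr:Drift}(a) by $\tau^{-a-1}$ and integrate. The first two terms contribute
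\[
-F_1+(a+1-W(S))\int_1^\infty\tau^{-a-2}F_\tau\,d\tau\le0 .
\]
For the other terms, use $F_\tau\le C\tau/\norm y$ and $F_\tau\le C\tau^2\xi/\norm y$. The latter bound holds because $n\ge2$. The result is
\begin{equation}\label{eq:gdrift}
Pg-g\le C\big(\xi+\Ind\{\alpha\notin S\}\big)/\norm y .
\end{equation}

Start a round at a state with $\alpha\in S$ and with $r=\norm y$ large, and use the scales (\ref{eq:scales}). End it at the first time when $\alpha(t)\in S$ and $\norm{y(t)}\ge2r$. Call the round \emph{successful} if it ends by time $M$ and spends at most $\ell$ periods outside $S$. By (\ref{eq:growth}), it is successful if
\[
\rho_L>M,\qquad N_S(M\wedge\rho_L)\le\ell,\qquad y_1(M)>(2+2\bar y)r .
\]
By (\ref{eq:gdrift}) and (\ref{eq:error}),
\[
L^{-a}\,\Prob_z[\rho_L\le M]\le C\,\Exp_zg(Z_{M\wedge\rho_L})\le Cr^{-a}+C\ell/L\le Cr^{-a}.
\]
So the first condition fails with probability at most $Cr^{-\eta a}$. The same bound holds for the second condition by (\ref{eq:error}), and for the third by Proposition~\ref{Pr:Fixed}.

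Run such rounds one after another. Their starting depths satisfy $r_{k+1}\ge2r_k$. So, if $r_0$ is large, all rounds are successful with probability at least $1/2$. On this event, for a time $T$ in round $k$,
\[
N_S(T)\le Cr_k^{1-\delta/2}\le C(r_0+T)^{1-\delta/2}.
\]
Every finite sequence of profiles has positive probability, so a suitable starting state can be reached from any $z$.

(b) Fix $1<\gamma<c/\overline v$, and let $\sigma$ be the first switching time of agent $i$. By (\ref{eq:run}), $y_i(t)^\gamma\Ind\{\sigma>t\}$ is a supermartingale once the depth exceeds a constant. The depth is at most $\bar y$ after a switch and then grows by at least $\kappa$ per period. Hence, given the past, the time between two consecutive switches exceeds $t$ with probability at most $Ct^{-\gamma}$. These times are thus dominated by i.i.d.\ variables of finite mean, and the switches have positive lower frequency almost surely. By Proposition~\ref{Pr:Depth}(a) and (c), each action has probability at least $1/C$ in the period after a switch. The law of large numbers for bounded martingale differences completes the proof. \QED

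\section{Conclusions \& Future Work}\label{sec:Concl}

We showed that linear learning automata with a constant step-size select equilibria exactly when their trembles fade logarithmically near pure strategies. In every positive-utility game, long-run play is confined to a set given by a recursion over coalitions. In common-interest games, in two-player games without best-reply cycles and in supermodular games with positive externalities, this yields the efficient equilibrium. No aspiration levels, schedules or communication are needed.

Several questions remain open. The index of a cycle uses the largest weight of each agent on it, and an exact exponent for cycles would give a smaller selected set. For small $c$, large coalitions should stop acting. In identical-interest games we then expect convergence to profiles that no coalition of bounded size can improve. Finally, the optimal convergence exponent is not known.

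\end{document}
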